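# The Minimax Regret of Federated Bandits under Any Heterogeneity Constraint Is Determined by a Causal Gaussian Width

Claude

*Autonomous unpublished manuscript*

## Abstract

In the doubly adversarial federated bandit problem, $N$ agents on a graph play $K$ arms for $T$ steps. Each agent observes its local loss but is charged the network average. Existing regret bounds describe the network by its spectral gap and ignore how similar the local losses are. We let the vector of the $N$ local losses of an arm range over an arbitrary set containing the all-zero and all-one vectors, and we determine the minimax regret for every such set, every connected graph and every agent. For $T\ge K/N$, up to universal constant factors and an additive term of order $(1+\text{diameter})\log K$, it equals
$$\sqrt{KT/N}+w\sqrt{T\log K}.$$
Here $w$ is a *causal Gaussian width*: the largest covariance that the average loss can have with a Brownian motion, when each local loss may depend on the motion only up to that loss's communication delay. One algorithm attains this rate along any finite chain of constraints without knowing which of them holds. For losses of bounded variance across agents, we compute the rate on every graph and give an efficient algorithm that needs no knowledge of the variance.

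---

Agents in a federated system need to communicate because their data differ. If the data of distant agents can be partly inferred from the data of nearby ones, slow communication should do less harm. This paper determines how much less.

## 1 Introduction

We study the federated bandit problem of Yi (2023, Chapter 4; see also Yi and Vojnović, 2023). Theorem 4.4.1 of that thesis gives every agent regret $\tilde O(\rho^{-1/3}(KT)^{2/3})$, where $\rho$ is the spectral gap of a gossip matrix. The best bound we know of is due to Qiu, Zhang and Cesa-Bianchi (2026):
$$O\Big(\sqrt{\big(K/N+\rho^{-1/2}\log(KTN)\big)\,T\log K}\Big).\tag{1}$$
They show that (1) is optimal in the worst case, up to logarithmic factors.

The worst case allows local losses that are unrelated to each other. Applications usually have more structure. The losses may have small variance across agents, agree within regions, or agree except at a few outliers. We treat all such assumptions together, as a constraint on the vector of local losses. Our results are as follows.

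- For every constraint, convex or not, we prove upper and lower bounds that match up to universal constants and a horizon-independent term (Theorems 3.1, 3.2 and 4.3). They hold for each graph and each agent, with arbitrary edge delays.
- The algorithm adapts to an unknown level of heterogeneity. Even without a constraint, its bound is at most of order (1) at every horizon, and it removes the logarithm from the bandit term.
- When the standard deviation across agents is at most $\varepsilon$, we compute the network factor $w$ of the worst-placed agent on every graph (Theorem 5.1). For $\varepsilon\ge N^{-1/2}$, it has order $\varepsilon\sqrt{N\log(1/\varepsilon)}$ on a path and $\sqrt{\varepsilon}\,N^{1/4}$ on a square grid. The corresponding factors in (1) are at least of order $\sqrt N$ and $N^{1/4}$.

### 1.1 Related work

**Federated bandits.** The lower bounds of Yi (2023, Section 4.3) use a particular family of graphs, and Qiu et al. (2026) adapt that construction. Wan et al. (2024) give nearly tight spectral bounds under full information. Patel et al. (2023) study bounded heterogeneity in online convex optimization with a server. From Qiu et al. we take the use of blocks, two alternating learners and an averaged importance-weighted estimator. Alternating learners go back to Weinberger and Ordentlich (2002).

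**Cooperative bandits.** The case of identical local losses was studied by Cesa-Bianchi et al. (2019), Bar-On and Mansour (2019) and Yi (2023, Chapter 3). Like the last of these, we use the hybrid regularizer of Zimmert and Seldin (2020).

**Delayed and evolving feedback.** Flaspohler et al. (2021) and Bar-On and Mansour (2024) bound regret by the accumulated error of given estimates of the missing losses. We characterize the best possible use of the partial observations under a given constraint.

**Minimax duality.** Passing between strategies and martingale inequalities is a standard method (Abernethy et al., 2009; Beiglböck and Nutz, 2014). Our width is related to the sequential complexities of Rakhlin et al. (2015), but it involves only one arm at one time step. The main new ingredient is Lemma 6.3, which shows that this one-step quantity controls arbitrary dependent sequences.

### 1.2 Organization of this paper

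Section 2 defines the problem and the width. Sections 3 and 4 give the lower bounds and the algorithm. Section 5 evaluates the width for several constraints. Section 6 contains the proofs, and Section 7 concludes.

## 2 Problem setting

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph on $N$ agents, with a positive integer delay on each edge. Let $d(u,v)$ be the least total delay of a path from $u$ to $v$, and put
$$\tau^v_u=1+d(u,v),\qquad D=\max_{u,v}\tau^v_u,\qquad \mathcal B^v_r=\{u:\tau^v_u\le r\}.$$
The graph, the horizon $T$ and the number of arms $K\ge2$ are known.

An oblivious adversary fixes an instance $L=(\ell^v_t(i))\in[0,1]^{T\times N\times K}$. At step $t$, agent $v$ plays an arm $a^v_t$. It observes $\ell^v_t(a^v_t)$ under bandit feedback and $\ell^v_t$ under full-information feedback. With $\bar\ell_t=\frac1N\sum_u\ell^u_t$, its regret is
$$R^v_T=\mathbb E\sum_{t=1}^T\bar\ell_t(a^v_t)-\min_i\sum_{t=1}^T\bar\ell_t(i).$$

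In a *federated algorithm*, $a^v_t$ depends on fresh coin tosses of $v$ and on the history of each agent $u$ through step $t-\tau^v_u$. A history consists of actions, feedback and coin tosses. For unit delays this is Definition 4.2.1 of Yi (2023), with the addition that coin tosses may be communicated.

The *profile* of arm $i$ at step $t$ is the vector $(\ell^u_t(i))_{u\in\mathcal V}$. We write $\bar x$ for the mean of a profile $x$. A *class* is any set $\mathcal C\subseteq[0,1]^{\mathcal V}$ containing $\mathbf 0$ and $\mathbf 1$. An instance is *in* $\mathcal C$ if all its profiles belong to $\mathcal C$. For a nonempty set of agents $\mathcal U$, the minimax regret under bandit feedback is
$$R^*_T(\mathcal U,\mathcal C)=\inf_{\text{algorithms}}\ \sup_{L\text{ in }\mathcal C}\ \max_{v\in\mathcal U}R^v_T .$$

**Definition 2.1 (causal Gaussian width).** Let $W$ be a standard Brownian motion with respect to a filtration $(\mathcal H_a)_{a\ge0}$ satisfying the usual conditions. A random profile $X$ is *causal for $v$* if it takes finitely many values and each $X_u$ is $\mathcal H_{\tau^v_u}$-measurable. Define
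$$w_v(\mathcal C)=\sup\mathbb E[\bar X\,W_D],\qquad w_{\mathcal U}(\mathcal C)=\max_{v\in\mathcal U}w_v(\mathcal C),$$
where the supremum is over all such filtered spaces and all causal $X$ with values in $\mathcal C$.

We have $\mathbb E[X_uW_D]=\mathbb E[X_uW_{\tau^v_u}]\le\sqrt{\tau^v_u/(2\pi)}$. Also, the profile $\mathbb I\{W_1>0\}\mathbf 1$ is causal. Hence
$$1/\sqrt{2\pi}\le w_v(\mathcal C)\le\sqrt D.\tag{2}$$

All implied constants below are universal.

## 3 Lower bounds

**Theorem 3.1 (Full-information feedback).** Let $m=\lfloor\log_2K\rfloor$. For every graph, class $\mathcal C$, agent $v$ and federated algorithm,
$$\sup_{L\text{ in }\mathcal C}R^v_T\ \ge\ \tfrac14\,w_v(\mathcal C)\sqrt{mT}-\tfrac12\,mD .$$

The proof, in Section 6.1, computes consecutive profiles from a sliding window of one Gaussian sequence. Causality makes each new profile independent of everything that $v$ has seen. The overlap of the windows makes the cumulative loss fluctuate at rate $w_v$.

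**Theorem 3.2 (Bandit feedback).** Under bandit feedback, Theorem 3.1 still holds. If $T\ge K/N$, then also
$$\sup_{L\text{ in }\mathcal C}R^v_T\ \ge\ \tfrac1{24}\sqrt{KT/N}.$$

This last term is known (Seldin et al., 2014; Qiu et al., 2026). Section 6.2 verifies that it needs only the profiles $\mathbf 0$ and $\mathbf 1$.

## 4 FedBet: a heterogeneity-adaptive regret-minimization algorithm

An agent that holds its distribution fixed for $D$ steps pays for the variance, across arms, of the total loss in those steps. FedBet recovers this payment by betting on which of two arms is currently better. We first isolate the betting problem.

Fix an agent $v$. A *signed profile* is a pair $z=(\chi,x)$, where $\chi\in\{\pm1\}$ and $x$ is a profile. Its *payoff* is $y=\chi\bar x$. The part of it that is visible after $r\ge1$ steps is $z^{[r]}=(\chi,(x_u)_{u\in\mathcal B^v_r})$.

**Definition 4.1 (betting rule).** A betting rule for $v$ consists of functions
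$$h_t=h_t\big(z_1^{[t-1]},z_2^{[t-2]},\dots,z_{t-1}^{[1]}\big)\in[-9D,9D],\qquad t=1,\dots,D.$$
It has *cost* $\kappa$ on $\mathcal C$ if, for all $z_1,\dots,z_D\in\{\pm1\}\times\mathcal C$,
$$\sum_{t=1}^Dh_ty_t\ \ge\ \frac12\Big(\sum_{t=1}^Dy_t\Big)^2-\kappa D.\tag{3}$$

**Lemma 4.2.** For every class $\mathcal C$ and agent $v$, there is a betting rule of cost $576\,w_v(\mathcal C)^2$ on $\mathcal C$.

The algorithm uses $\eta=\sqrt{N/T}$ and the following regularizer, which is nonnegative on the simplex:
$$F_\zeta(p)=\frac2\eta\Big(\sqrt K-\sum_i\sqrt{p_i}\Big)+\frac1\zeta\Big(\log K+\sum_ip_i\log p_i\Big).$$

---

**Algorithm 1: FedBet**

**Input.** A set of agents $\mathcal U$, a finite chain of classes $\mathcal C_1\subseteq\mathcal C_2\subseteq\cdots$, and numbers $1\le\kappa_1\le\kappa_2\le\cdots$. For each $k$ and $v\in\mathcal U$, a betting rule $h^{v,k}$ of cost $\kappa_k$ on $\mathcal C_k$. Agents outside $\mathcal U$ use the zero rule.

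**Initialization.** Let $\zeta_k$ be the largest integer power of two not exceeding
$$\min\Big\{\frac1{288D},\ \sqrt{\frac{\log K}{20\kappa_kT}}\Big\}.$$
Among indices with the same $\zeta_k$, retain only the largest. During the first $D$ steps, one agent broadcasts coin tosses, which then serve as shared randomness. Cut the remaining steps into blocks of length $D$, and play arbitrarily outside complete blocks. Relay all observations along shortest paths.

**For** each block $b=1,2,\dots$:

1. Let $k$ be the least retained index such that $\mathcal C_k$ contains all profiles probed in blocks $b-2,b-4,\dots$. If there is none, use the last index. Put $\zeta=\zeta_k$.
2. Let $q_b$ minimize $\langle p,\hat S_{b-2}+\hat S_{b-4}+\cdots\rangle+F_\zeta(p)$ over the simplex.
3. Using shared randomness, draw arms $I,J\sim q_b$ independently.
4. For each step $t=1,\dots,D$ of the block, use fresh shared randomness to choose one of four types uniformly.
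   - *Probe $I$.* All agents play $I$. Set $z_t=(+1,\text{profile of }I)$.
   - *Probe $J$.* All agents play $J$. Set $z_t=(-1,\text{profile of }J)$.
   - *Sample.* The agents play independent draws from $q_b$. Set $z_t=(+1,\mathbf 0)$.
   - *Bet.* Agent $v$ plays $I$ with probability $\frac12-16\zeta h^{v,k}_t$, and $J$ otherwise. Set $z_t=(+1,\mathbf 0)$.
5. Define
$$\hat S_b(i)=\frac{4}{Nq_b(i)}\sum_{\text{sample steps }t}\ \sum_u\ell^u_t(i)\,\mathbb I\{a^u_t=i\}.$$

---

All data from block $b$ reach every agent before block $b+2$ starts, so the agents agree on $k$ and $q_b$. The arguments of $h^{v,k}_t$ reach $v$ in time by definition. The betting probabilities are valid because $16\zeta\cdot9D\le\frac12$.

**Theorem 4.3.** Suppose that the agents run Algorithm 1. For every $k$, every instance in $\mathcal C_k$ and every $v\in\mathcal U$,
$$R^v_T\le12\sqrt{KT/N}+27\sqrt{\kappa_kT\log K}+1736\,D\log K .$$
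In particular, the rules of Lemma 4.2 give, for all $k$ at once,
$$R^v_T=O\Big(\sqrt{KT/N}+w_{\mathcal U}(\mathcal C_k)\sqrt{T\log K}+D\log K\Big).$$

**Proof sketch.** Let $S_b$ be the sum of $\bar\ell_t$ over block $b$. The stability term of follow-the-regularized-leader (FTRL) is at most $\zeta\operatorname{Var}_{i\sim q_b}S_b(i)$ plus sampling noise. In a probe all agents play the same arm, so their observations form an actual member of the class and (3) applies. The square in (3) cancels the variance term, leaving a cost of $O(\zeta\kappa_k)$ per step. The full proof is in Section 6.5.

**Gap between upper and lower bounds.** For long horizons the additive terms are absorbed, and the three theorems give the following.

**Corollary 4.4.** Fix any graph, class $\mathcal C$ and nonempty set $\mathcal U$, and let $w=w_{\mathcal U}(\mathcal C)$. If $T\ge\max\{K/N,\ 16D^2\log_2K/w^2\}$, then
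$$R^*_T(\mathcal U,\mathcal C)=\Theta\Big(\sqrt{KT/N}+w\sqrt{T\log K}\Big).$$

Under full information, each agent can run its own copy with $\mathcal U=\{v\}$ and read the probed profiles from the feedback. It takes $\hat S_b=S_b$ and drops the first term of $F_\zeta$. The same proof gives $O(w_v\sqrt{T\log K}+D\log K)$ for all agents simultaneously, which matches Theorem 3.1.

**Comparison with the spectral bound.** Regret never exceeds $T$, and $\min\{T,D\log K\}\le\sqrt{DT\log K}$. By (2), FedBet with the class $[0,1]^{\mathcal V}$ therefore has regret $O(\sqrt{KT/N}+\sqrt{DT\log K})$ at every horizon. For unit delays, $D=O(\rho^{-1/2}\log(2N))$, because a suitably scaled Chebyshev polynomial of that degree in a symmetric gossip matrix has only positive entries (Chung et al., 1994). So our bound implies (1).

FedBet relays observations, which the model above permits. The algorithms of Yi and of Qiu et al. use only gossip averaging, and we make no claim for that more restrictive protocol.

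## 5 The effect of heterogeneity

Lemma 4.2 is an existence statement. For the most common measure of heterogeneity, both the width and the rule can be made explicit. Define
$$\mathcal D_\varepsilon=\Big\{x\in[0,1]^{\mathcal V}:\frac1N\sum_u(x_u-\bar x)^2\le\varepsilon^2\Big\},\qquad
Q(\varepsilon)=1+\max_v\sum_{r=1}^{D-1}\min\Big\{1,\frac{\varepsilon^2N}{|\mathcal B^v_r|}\Big\}.$$
Every instance is in $\mathcal D_{1/2}$. Let $\varepsilon(L)$ be the least $\varepsilon$ for which $L$ is in $\mathcal D_\varepsilon$.

**Theorem 5.1.** On every graph, $w_{\mathcal V}(\mathcal D_\varepsilon)=\Theta(\sqrt{Q(\varepsilon)})$ for $0<\varepsilon\le\frac12$. There is also a version of FedBet, with bets given by a linear recursion and with no knowledge of $\varepsilon(L)$, such that for every instance and every agent,
$$R^v_T=O\Big(\sqrt{KT/N}+\sqrt{Q(\varepsilon(L))\,T\log K}+D\log K\Big).$$

This version needs one convex minimization and polynomially many arithmetic operations per block. It makes no assumption on the instance beyond those of Theorem 4.4.1 of Yi (2023).

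For examples, take unit delays and $\varepsilon^2N\ge1$. On a path, $|\mathcal B^v_r|=\Theta(r)$, so $Q=\Theta(\varepsilon^2N\log(1/\varepsilon))$. On a square grid, $|\mathcal B^v_r|=\Theta(r^2)$, so $Q=\Theta(\varepsilon\sqrt N)$. In particular, on a path with $\varepsilon=N^{-1/2}$, the network factor falls from $\sqrt N$ to $\sqrt{\log N}$.

Two further classes follow. The second is not convex in general.

**Proposition 5.2.**

(a) *Groups.* Partition the agents into groups, and let $\mathcal C$ consist of the profiles that are constant on each group. Then
$$w_v(\mathcal C)=\frac1{N\sqrt{2\pi}}\sum_u\sqrt{1+d(v,\text{group of }u)} .$$

(b) *Outliers.* Let $0\le s\le N/4$ be an integer. Let $\mathcal C$ consist of the profiles that are constant outside some set of at most $s$ agents, where the set may depend on the profile. Sort the numbers $\tau^v_u$ as $\tau_{(1)}\le\dots\le\tau_{(N)}$. Then
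$$w_v(\mathcal C)=\Theta\Big(\sqrt{\tau_{(2s+1)}}+\frac1N\sum_{j>N-s}\sqrt{\tau_{(j)}}\Big).$$

## 6 Proofs

**Notation.** When $v$ and $\mathcal C$ are fixed, we write $\tau_u$, $\mathcal B_r$ and $w$ for $\tau^v_u$, $\mathcal B^v_r$ and $w_v(\mathcal C)$. We write $x^{[r]}$ for the restriction of a profile $x$ to $\mathcal B_r$.

### 6.1 Proof of Theorem 3.1

**Lemma 6.1.** Let $X$ be causal with values in $\mathcal C$, and let $g_1,\dots,g_D$ be independent standard Gaussians. There is a measurable map $\phi:\mathbb R^D\to\mathcal C$ with finite range such that $\phi_u(g)$ depends only on $g_1,\dots,g_{\tau_u}$ and
$$\mathbb E\big[\bar\phi(g)(g_1+\dots+g_D)\big]\ge\mathbb E[\bar XW_D].$$

*Proof.* Let $\mathcal C'$ be the range of $X$. Define $U_D(x,a)=\bar xa$ and
$$U_{r-1}(\xi,a)=\mathbb E\max\big\{U_r(x^{[r]},a+g_r):x\in\mathcal C',\ x^{[r-1]}=\xi\big\}.$$
The increment $W_r-W_{r-1}$ is independent of $\mathcal H_{r-1}$, so $U_r(X^{[r]},W_r)$ is a supermartingale. Thus $\mathbb E[\bar XW_D]\le U_0(\emptyset,0)$. Build $\phi$ by choosing a maximizing extension at each stage $r$, with $a=g_1+\dots+g_{r-1}$. The corresponding process is a martingale, so $\phi$ attains $U_0(\emptyset,0)$. ∎

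Choose such a $\phi$ whose value $w'=\mathbb E[\bar\phi(g)\sum_rg_r]$ is positive and arbitrarily close to $w$. Note that $w'\le w\le\sqrt D$.

*The instance.* Label the arms by strings in $\{0,1\}^m$, using every string. Form $m$ epochs, each with $n=\lfloor T/(mD)\rfloor$ blocks of length $D$. Leftover steps have zero loss. In epoch $j$, the losses of an arm depend only on its $j$-th bit, as in Ben-David et al. (2009).

For each block and each bit value, draw fresh independent standard Gaussians $g_1,\dots,g_{2D-1}$. At step $t$ of the block, all arms with that bit value have the profile
$$X_t=\phi(g_t,\dots,g_{t+D-1}).$$
This is a finitely supported distribution over instances in $\mathcal C$.

*The loss of the agent.* By induction on time and the triangle inequality, the action of $v$ at step $t$ is a function of coin tosses and of the losses $\ell^u_{t'}$ with $t'+\tau_u\le t$. Within the current block, these losses involve only Gaussians of index less than $t$. So the action is independent of the two profiles at step $t$. The agent therefore has the same expected loss as any fixed arm.

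Let $Y$ be the difference between the total average losses of the two bit values in one epoch. Some arm has the better bit in every epoch, so the expected regret is $\frac m2\mathbb E|Y|$.

*The size of $Y$.* The block total $\sum_t\bar X_t$ has covariance $Dw'$ with $g_1+\dots+g_{2D-1}$. By the Cauchy–Schwarz inequality, its variance is at least $Dw'^2/2$. Hence $Y$ has variance $V\ge nDw'^2$.

The variable $Y$ is a sum of $n$ independent centered terms bounded by $D$, so $\mathbb EY^4\le3V^2+D^2V$. If $V\ge D^2$, Hölder's inequality gives $\mathbb E|Y|\ge V^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt V/2$. Thus $\mathbb E|Y|\ge(\sqrt V-D)/2$ in all cases. Since $\sqrt{nD}\ge\sqrt{T/m}-\sqrt D$, the expected regret is at least
$$\frac m4\Big(w'\sqrt{T/m}-w'\sqrt D-D\Big)\ge\frac14w'\sqrt{mT}-\frac12mD .$$
Let $w'$ tend to $w$. ∎

### 6.2 Proof of Theorem 3.2

A bandit algorithm is also a full-information algorithm, which gives the first claim. For the second we use the change-of-measure argument of Auer et al. (2002).

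Give all agents the same losses. Under $P_0$ these are independent Bernoulli$(1/2)$ variables. Under $P_i$, arm $i$ instead has mean $1/2-\delta$, where $\delta=\frac16\sqrt{K/(NT)}\le\frac16$.

Let $O_i$ count the steps in which some agent plays $i$, and let $T_i$ count those in which $v$ does. By the chain rule, the laws of the joint history of all agents satisfy $\mathrm{KL}(P_0\|P_i)\le4\delta^2\mathbb E_0O_i$. Since $\sum_iO_i\le NT$, the Pinsker and Jensen inequalities give
$$\frac1K\sum_i\mathbb E_iT_i\le\frac TK+T\delta\sqrt{2NT/K}\le\frac{3T}4 .$$
So the expected regret under some $P_i$ is at least $\delta T/4$. ∎

### 6.3 Auxiliary lemmas

We use two classical theorems (Revuz and Yor, 1999, Chapters V and VI).

- *Dambis–Dubins–Schwarz.* Let $Y$ be a continuous $(\mathcal H_a)$-martingale with $Y_0=0$ and $\langle Y\rangle_\infty=\infty$. Put $\gamma(a)=\inf\{b:\langle Y\rangle_b>a\}$. Then $Y_{\gamma(a)}$ is an $(\mathcal H_{\gamma(a)})$-Brownian motion.
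- *Skorokhod embedding.* If $\xi$ has mean zero and finite variance, there is a stopping time $\theta$ of a Brownian motion $W$ such that $W_\theta$ has the law of $\xi$ and $\mathbb E\theta=\mathbb E\xi^2$.

In this subsection, random signed profiles take finitely many values, all in $\{\pm1\}\times\mathcal C$. The first lemma extends the width from deterministic to random observation times.

**Lemma 6.2.** Let $W$ be an $(\mathcal H_a)$-Brownian motion, and let $\theta_1\le\dots\le\theta_D$ be integrable stopping times. Let $Z=(\chi,X)$ be a random signed profile with payoff $y$, such that $Z^{[r]}$ is $\mathcal H_{\theta_r}$-measurable for each $r$. Then, with $\Lambda=\max_r\theta_r/r$,
$$\mathbb E[yW_{\theta_D}]\le12\,w\,\mathbb E\sqrt\Lambda .$$

*Proof. Step 1: deterministic times.* Suppose that $\theta_r=\lambda r$ for a constant $\lambda>0$. We claim that for every $A\in\mathcal H_0$,
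$$\mathbb E[\mathbb I_A\,yW_{\lambda D}]\le3w\sqrt\lambda\;\mathbb P(A).\tag{4}$$
By conditioning on $A$ and rescaling, we may assume that $\mathbb P(A)=1$ and $\lambda=1$. By (2), $\mathbb E[yW_1]\le\mathbb E|W_1|\le2w$.

The sign $\chi$ is $\mathcal H_1$-measurable, so $W'_a=\chi(W_{1+a}-W_1)$ is an $(\mathcal H_{1+a})$-Brownian motion. The profile $X$ is causal for this filtration and is $\mathcal H_D$-measurable. Hence
$$\mathbb E[y(W_D-W_1)]=\mathbb E[\bar XW'_{D-1}]=\mathbb E[\bar XW'_D]\le w,$$
which proves (4).

*Step 2: decomposition.* For $k\in\mathbb Z$, let
$$\sigma_k=\min\big(\{\theta_D\}\cup\{4^kr:\ 1\le r\le D,\ \theta_r>4^kr\}\big).$$
These are stopping times, and they are nondecreasing in $k$. We have $\sigma_k\le4^kD$, and $\sigma_k=\theta_D$ whenever $4^k\ge\Lambda$. Therefore
$$W_{\theta_D}=\sum_{k\in\mathbb Z}(W_{\sigma_k}-W_{\sigma_{k-1}})\quad\text{in }L^2 .$$
The $k$-th term vanishes outside the event $A_k=\{\sigma_{k-1}<\theta_D\}$. This event belongs to $\mathcal H_{\sigma_{k-1}}$ and is contained in $\{\Lambda>4^{k-1}\}$.

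*Step 3: one term.* Fix $k$, and apply the Dambis–Dubins–Schwarz theorem to
$$Y_a=(W_{a\wedge\sigma_k}-W_{a\wedge\sigma_{k-1}})+(W_a-W_{a\wedge\theta_D}).$$
Its quadratic variation grows at unit rate on $(\sigma_{k-1},\sigma_k]\cup(\theta_D,\infty)$ and is constant elsewhere. Thus $\sigma_{k-1}+a\le\gamma(a)\le\theta_D+a$. In particular, $A_k\in\mathcal H_{\gamma(0)}$.

We claim that $\gamma(4^kr)\ge\theta_r$ for every $r$. If $\theta_r\le4^kr$, this follows from $\gamma(a)\ge a$. Otherwise $\langle Y\rangle_{\theta_D}\le\sigma_k\le4^kr$, so $\gamma(4^kr)\ge\theta_D\ge\theta_r$.

So $Z^{[r]}$ is $\mathcal H_{\gamma(4^kr)}$-measurable, and (4) applies to the Brownian motion $Y_{\gamma(a)}$ with $\lambda=4^k$. The case $r=D$ of the claim also gives
$$Y_{\gamma(4^kD)}=(W_{\sigma_k}-W_{\sigma_{k-1}})+(W_{\gamma(4^kD)}-W_{\theta_D}).$$
The stopping time $\gamma(4^kD)$ is integrable, so the last bracket has conditional mean zero given $\mathcal H_{\theta_D}$. Consequently,
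$$\mathbb E[y(W_{\sigma_k}-W_{\sigma_{k-1}})]=\mathbb E[\mathbb I_{A_k}\,y\,Y_{\gamma(4^kD)}]\le3w\,2^k\,\mathbb P(\sqrt\Lambda>2^{k-1}).$$
Sum over $k$, using $\sum_k2^k\,\mathbb I\{\sqrt\Lambda>2^{k-1}\}\le4\sqrt\Lambda$. ∎

**Lemma 6.3.** Let $Z_1,\dots,Z_D$ be random signed profiles with any joint law, and let $y_1,\dots,y_D$ be their payoffs. For $1\le t\le2D$, let $\mathcal I_t$ be the $\sigma$-field generated by the variables $Z_j^{[t-j]}$ with $j<t$ and $j\le D$. Then
$$\Xi=\sum_{t=1}^D\big(y_t-\mathbb E[y_t\mid\mathcal I_t]\big)\qquad\text{satisfies}\qquad\mathbb E\,\Xi^2\le576\,w^2D .$$

*Proof.* Let $M_t=\mathbb E[\Xi\mid\mathcal I_t]$, so that $M_1=0$ and $M_{2D}=\Xi$. The payoff $y_t$ is $\mathcal I_{t+D}$-measurable, and $\mathbb E\big[\mathbb E[y_t\mid\mathcal I_t]\,\Xi\big]=\mathbb E[y_tM_t]$. Hence
$$\mathbb E\,\Xi^2=\sum_{t=1}^D\mathbb E[y_t(M_{t+D}-M_t)].\tag{5}$$

*Embedding.* Identity (5) depends only on the joint law, so we may rebuild the variables on another space. Take a Brownian motion $W$ and independent uniform variables, and include the uniforms in $\mathcal H_0$. Set $\theta_1=0$.

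Suppose that an atom $A$ of the finite $\sigma$-field $\mathcal I_t$ has been selected by time $\theta_t$. Embed the law of $M_{t+1}-M_t$ given $A$ in the Brownian motion after $\theta_t$, and call the resulting stopping time $\theta_{t+1}$. Then use a fresh uniform variable to select an atom of $\mathcal I_{t+1}$ from its conditional law given $A$ and this increment.

The selected atoms have the original joint law. We may therefore assume that
$$\mathcal I_t\subseteq\mathcal H_{\theta_t},\qquad M_t=W_{\theta_t},\qquad\mathbb E\theta_{2D}=\mathbb E\,\Xi^2 .$$
Apply Lemma 6.2 to $Z_t$, the Brownian motion after $\theta_t$, and the stopping times $\theta_{t+r}-\theta_t$. This gives
$$\mathbb E[y_t(M_{t+D}-M_t)]\le12w\,\mathbb E\sqrt{\Lambda_t},\qquad\Lambda_t=\max_{1\le r\le D}\frac{\theta_{t+r}-\theta_t}{r}.$$

*Covering.* We use the covering argument behind the Hardy–Littlewood maximal inequality. Fix $\lambda>0$. Take the least $t$ with $\Lambda_t\ge\lambda$ and an $r$ attaining the maximum. Mark the indices $t,\dots,t+r-1$, and repeat from $t+r$.

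Each stage marks at most $(\theta_{t+r}-\theta_t)/\lambda$ indices, and the intervals $(\theta_t,\theta_{t+r}]$ are disjoint. So at most $\theta_{2D}/\lambda$ indices satisfy $\Lambda_t\ge\lambda$. The $j$-th largest $\Lambda_t$ is therefore at most $\theta_{2D}/j$, and $\sum_t\sqrt{\Lambda_t}\le2\sqrt{D\theta_{2D}}$.

Now (5) and Jensen's inequality give $\mathbb E\,\Xi^2\le24w\sqrt{D\,\mathbb E\,\Xi^2}$. ∎

### 6.4 Proof of Lemma 4.2

The rules with values in $[-D,D]$ form a product of compact intervals. Each sequence $z_1,\dots,z_D$ imposes the closed condition (3) on this product. By Tychonoff's theorem, it suffices to satisfy any finite set of these conditions.

Finitely many conditions involve finitely many values of the rule and are affine in those values. By the minimax theorem, it then suffices to satisfy (3) in expectation for each distribution on these finitely many sequences.

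Given such a distribution, let $e_t=\mathbb E[y_t\mid\mathcal I_t]$ and $h_t=D\operatorname{sign}(e_t)$. Since $|e_t|\le1$,
$$\frac12\Big(\sum_ty_t\Big)^2\le\Xi^2+\Big(\sum_te_t\Big)^2\le\Xi^2+D\sum_t|e_t| .$$
The last term has expectation $\mathbb E\sum_th_ty_t$, and Lemma 6.3 bounds $\mathbb E\,\Xi^2$. ∎

### 6.5 Proof of Theorem 4.3

Suppose that the instance is in $\mathcal C_{k_*}$, and write $\zeta_*=\zeta_{k_*}$. The instance is also in the retained class with rate $\zeta_*$. Hence every block uses a rate $\zeta\ge\zeta_*$. Along the blocks of one parity, the rates do not increase.

Let $\mathbb E_b$ and $\mathbb P_b$ condition on all randomness used before block $b$. Within that block, write $q=q_b$, let $S$ be the sum of the vectors $\bar\ell_t$, and put $V_b=\operatorname{Var}_{i\sim q}S(i)$. Call the block *bad* if it probes a profile outside its current class $\mathcal C_k$.

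*The gain from betting.* Let $\Delta_t=\bar\ell_t(I)-\bar\ell_t(J)$. The type of step $t$ is independent of $(I,J,h_t)$, so $\mathbb E_b[y_t\mid I,J,h_t]=\Delta_t/4$. A bet changes the expected loss by $-16\zeta h_t\Delta_t$ and occurs with probability $1/4$. Thus the expected loss of $v$ in the block is
$$\langle q,S\rangle-4\zeta\,\mathbb E_b\sum_th_t\Delta_t=\langle q,S\rangle-16\zeta\,\mathbb E_b\sum_th_ty_t .$$
Jensen's inequality, applied conditionally on $I$ and $J$, gives
$$\mathbb E_b\Big(\sum_ty_t\Big)^2\ge\frac1{16}\mathbb E_b\big(S(I)-S(J)\big)^2=\frac{V_b}8 .$$
Inequality (3) holds unless the block is bad, and in a bad block it fails by at most $10D^2$. So the expected loss is at most
$$\langle q,S\rangle-\zeta V_b+16\zeta\kappa_kD+160\,\zeta D^2\,\mathbb P_b(\text{bad}).\tag{6}$$

*The FTRL bound.* Let $B_\zeta$ be the Bregman divergence of $F_\zeta$, and define
$$\mathrm{stab}_b=\max_p\big\{\langle q-p,\hat S_b\rangle-B_\zeta(p,q)\big\},$$
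where $p$ ranges over the simplex. Let $\Phi_b$ be the minimum value in line 2 of the algorithm. The regularizers are nonnegative and do not decrease along a parity. First-order optimality of $q_b$ therefore gives
$$\Phi_{b+2}\ge\Phi_b+\langle q_b,\hat S_b\rangle-\mathrm{stab}_b,$$
where we keep the regularizer unchanged after the last block. Telescoping over each parity shows that, for every arm $i$,
$$\sum_b\big(\langle q_b,\hat S_b\rangle-\hat S_b(i)\big)\le2\Big(\frac{2\sqrt K}\eta+\frac{\log K}{\zeta_*}\Big)+\sum_b\mathrm{stab}_b .\tag{7}$$

*Stability.* In $\mathrm{stab}_b$ we may replace $\hat S_b$ by $\xi=\hat S_b-\langle q,S\rangle\mathbf 1$, whose coordinates are at least $-D$. We then drop the constraint $\sum_ip_i=1$ and maximize each coordinate separately.

Let $f(x)=-2\sqrt x/\eta+x\log x/\zeta$. Since $f'(0+)=-\infty$, all $q_i$ are positive. The maximizer satisfies $f'(p_i)-f'(q_i)=-\xi_i\le D$, so $p_i\le e^{\zeta D}q_i\le e^{1/288}q_i$. Between $p_i$ and $q_i$ we thus have $f''\ge f''(q_i)/2$. It follows that
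$$\mathrm{stab}_b\le\sum_i\frac{\xi_i^2}{f''(q_i)}\le\sum_i\xi_i^2\min\{\zeta q_i,\ 2\eta q_i^{3/2}\}.$$

Under $\mathbb P_b$, the estimate $\hat S_b(i)$ has mean $S(i)$. It is a sum of $D$ independent terms, each with second moment at most $4+4/(Nq_i)$. Hence
$$\mathbb E_b\xi_i^2\le(S(i)-\langle q,S\rangle)^2+4D+\frac{4D}{Nq_i}.$$
Use the factor $\zeta q_i$ for the first two terms and $2\eta q_i^{3/2}$ for the third. This gives
$$\mathbb E_b\,\mathrm{stab}_b\le\zeta V_b+4\zeta D+8\eta D\sqrt K/N.\tag{8}$$

*Summation.* Combine (6), (7) and (8), using that $\hat S_b$ is unbiased. The terms $\zeta V_b$ cancel. The other terms are bounded as follows.

- The terms containing $\eta$ sum to at most $4\sqrt K/\eta+8\eta T\sqrt K/N=12\sqrt{KT/N}$.
- In each block, $(16\kappa_k+4)\zeta_kD\le20\kappa_k\zeta_kD\le D\log K/(T\zeta_*)$. These terms sum to at most $\log K/\zeta_*$.
- A bad block raises the index used by its parity, so each retained index has at most two bad blocks. The retained rates are distinct powers of two, each at most $1/(288D)$. The bad blocks therefore contribute at most $160D^2\cdot4/(288D)\le3D$.
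- Steps outside complete blocks contribute at most $2D$.

We obtain $R^v_T\le12\sqrt{KT/N}+3\log K/\zeta_*+5D$. To finish, use
$$1/\zeta_*\le576D+2\sqrt{20\kappa_{k_*}T/\log K}\qquad\text{and}\qquad 5\le8\log K.\qquad∎$$

### 6.6 Proof of Theorem 5.1

Fix $v$ and $0<\varepsilon\le\frac12$. Put $\mu_r=|\mathcal B_r|/N$, $\beta_0=1$, and $\beta_r=\min\{1,\varepsilon^2/\mu_r\}$ for $r\ge1$. Let $Q_v=\sum_{r=0}^{D-1}\beta_r$, so that $Q(\varepsilon)=\max_vQ_v$.

**An explicit rule of cost $4Q_v$.** Let $r_0$ be the least $r$ with $\mu_r\ge\varepsilon^2$. While $\mu_{r_{j-1}}<1$, let $r_j$ be the least $r$ with $\mu_r\ge\min\{1,2\mu_{r_{j-1}}\}$. Set
$$c_0=1,\qquad c_j=\varepsilon^2/\mu_{r_{j-1}}\ \ (j\ge1),\qquad P=\sum_jc_jr_j .$$
Then $c_1\le1$ and $c_{j+1}\le c_j/2$ for $j\ge1$, so $\sum_j\sqrt{c_j}\le9/2$.

Consider $\sum_{j:r_j>r}c_j$. For $r<r_0$ it is at most $3=3\beta_r$. For $r_{j-1}\le r<r_j$ it is at most $2c_j\le4\beta_r$. Summing over $r$ gives $P\le4Q_v$.

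For $x\in\mathcal D_\varepsilon$, let $A_j$ be the mean of $x$ on $\mathcal B_{r_j}$. Split the payoff as $y=\sum_jy^j$, with $y^0=\chi A_0$ and $y^j=\chi(A_j-A_{j-1})$. The quantities $G_j=\frac1N\sum_{u\in\mathcal B_{r_j}}(x_u-A_j)^2$ satisfy $G_j\ge G_{j-1}+\mu_{r_{j-1}}(y^j)^2$, and the last of them is at most $\varepsilon^2$. Hence
$$|y^j|\le\sqrt{c_j},\qquad\sum_j(y^j)^2/c_j\le2.\tag{9}$$

Put $h_t=0$ for $t\le0$ and $y^j_t=0$ for $t\notin[1,D]$. For $1\le t\le2D$, define $h_t$ by
$$\sum_jc_j(h_t-h_{t-r_j})=P\sum_jy^j_{t-r_j}.\tag{10}$$
The right side is visible at step $t$, and its absolute value is at most $9P/2$. By induction, $|h_t|\le\frac92(t+D)$ for $t\ge-D$. So $|h_t|\le9D$ for $t\le D$. On inputs outside the class, we clip the bets to this range.

Sum (10) over $t\le2D$ to obtain $\sum_jc_j\sum_{t=2D-r_j+1}^{2D}h_t=P\sum_ty_t$. By the Cauchy–Schwarz inequality,
$$\sum_jc_j\sum_{t=2D-r_j+1}^{2D}h_t^2\ \ge\ P\Big(\sum_ty_t\Big)^2 .$$
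Next multiply (10) by $2h_t$ and sum over $t\le 2D$, using $2h(h-h')=h^2-h'^2+(h-h')^2$. With $\delta_{t,j}=h_{t+r_j}-h_t$, this gives
$$2P\sum_{t=1}^D\sum_jy^j_t\,(h_t+\delta_{t,j})\ \ge\ P\Big(\sum_ty_t\Big)^2+\sum_{t=1}^D\sum_jc_j\delta_{t,j}^2 .$$
We have $c_j\delta^2-2Py^j_t\delta\ge-P^2(y^j_t)^2/c_j$ for every $\delta$. Together with (9), this yields (3) with $\kappa=P\le4Q_v$.

**The regret bound.** Run FedBet with $\mathcal U=\mathcal V$ and the classes $\mathcal D_\varepsilon$ for $\varepsilon=2^{-j}$, $1\le j\le\lceil\log_2(2ND)\rceil$, ordered by inclusion. Use the rules above, with costs $4Q(\varepsilon)$. The smallest class has $Q\le2$, and $Q(2\varepsilon)\le4Q(\varepsilon)$ always holds. So each instance is in a class of the chain with $Q\le4Q(\varepsilon(L))$, and Theorem 4.3 applies.

**Upper bound on the width.** Compare this regret bound with Theorem 3.1, taking $K=2$ and $T\to\infty$. Since $Q\ge1$, we get $w_v(\mathcal D_\varepsilon)=O(\sqrt{Q(\varepsilon)})$.

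**Lower bound on the width.** Let $\alpha(a)=\beta_r/(4\sqrt{Q_v})$ for $a\in(r,r+1]$, and define
$$M_a=\frac12+\int_0^a\alpha\,dW,\qquad\Psi_a=\frac1N\sum_u(M_a-M_{a\wedge\tau_u})^2 .$$
Both $(M_a-\frac12)^2$ and $\Psi_a$ are continuous submartingales, with
$$\mathbb E\Big(M_D-\frac12\Big)^2=\frac{\sum_r\beta_r^2}{16Q_v}\le\frac1{16},\qquad\mathbb E\Psi_D=\frac{\sum_r\mu_r\beta_r^2}{16Q_v}\le\frac{\varepsilon^2}{16}.$$
Let $\theta$ be the first time at which $|M_a-\frac12|=\frac12$, $\Psi_a=\varepsilon^2$ or $a=D$. Doob's inequality gives $\mathbb P(\theta<D)\le\frac14+\frac1{16}<\frac12$.

Set $X_u=M_{\theta\wedge\tau_u}\in[0,1]$, which is $\mathcal H_{\tau_u}$-measurable. The variance of $X$ across agents is at most $\Psi_\theta\le\varepsilon^2$. By the Itô isometry,
$$\mathbb E[\bar XW_D]=\frac1N\sum_u\mathbb E\int_0^{\theta\wedge\tau_u}\!\alpha(a)\,da\ \ge\ \frac{\sum_r(1-\mu_r)\beta_r}{8\sqrt{Q_v}}\ \ge\ \frac{\sqrt{Q_v}-\varepsilon\sqrt D}8 .$$
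The last step uses $\mu_r\beta_r\le\varepsilon^2$ and $Q_v\ge\varepsilon^2D$. To make $X$ finitely valued, multiply it by $1-\delta$ and round each coordinate down to a multiple of $\delta\varepsilon$. The result is causal and stays in $\mathcal D_\varepsilon$. Letting $\delta\to0$ gives $\sqrt{Q_v}\le8w_v+\varepsilon\sqrt D$.

It remains to bound $\varepsilon\sqrt D$. The profile $X_u=\varepsilon\,\mathbb I\{W_{\tau_u}>0\}$ shows that $w_v\ge\frac\varepsilon N\sum_u\sqrt{\tau^v_u/(2\pi)}$. If $d(v,v')=D-1$, then $\sqrt{\tau^v_u}+\sqrt{\tau^{v'}_u}\ge\sqrt D$ for every $u$. Hence $\varepsilon\sqrt D\le6w_{\mathcal V}$, and so $\sqrt{Q(\varepsilon)}\le14\,w_{\mathcal V}(\mathcal D_\varepsilon)$. ∎

### 6.7 Proof of Proposition 5.2

(a) Let $r=1+d(v,\text{group of }u)$. For a causal profile in the class, $X_u$ is $\mathcal H_r$-measurable. Thus $\mathbb E[X_uW_D]\le\sqrt{r/(2\pi)}$. The choice $X_u=\mathbb I\{W_r>0\}$ gives equality for all $u$ at once.

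(b) Let $r=\tau_{(2s+1)}$. For the upper bound, first note that $\mathbb E[\bar XW_r]\le\sqrt r$. The common value of $X$ is the majority value on $\mathcal B_r$, so it is $\mathcal H_r$-measurable.

For $a\in\{r,2r,4r,\dots\}$, replace the coordinates outside $\mathcal B_a$ by this common value. The result is $\mathcal H_a$-measurable, and its mean differs from $\bar X$ by at most $\min\{s,N-|\mathcal B_a|\}/N$. Hence
$$\mathbb E[\bar X(W_{2a}-W_a)]\le\frac{\sqrt a}N\,\big|\{j>N-s:\tau_{(j)}>a\}\big| .$$
Summing the geometric series in $a$ gives the upper bound.

For the lower bound, at most $2s$ agents have $\tau_u<r$. Split them into two sets of size at most $s$, and give these sets the constant values $0$ and $1$. Give every other agent the value $\mathbb I\{W_r>0\}$. This profile is causal and in the class, so $w_v\ge\frac12\sqrt{r/(2\pi)}$.

Alternatively, give the $s$ farthest agents the values $\mathbb I\{W_{\tau_u}>0\}$ and all others the value $0$. This shows that $w_v\ge\frac1N\sum_{j>N-s}\sqrt{\tau_{(j)}/(2\pi)}$. ∎

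## 7 Conclusions

The communication delays and the heterogeneity of the losses enter the long-horizon minimax regret through one number, the causal Gaussian width. Bandit feedback adds a term $\sqrt{KT/N}$ that depends on neither.

Three questions remain open. The first is the exact rate at short horizons, where the additive term $D\log K$ dominates. The second is whether, under bandit feedback, one algorithm can give every agent $v$ its own factor $w_v$ simultaneously. The third is which classes admit efficient betting rules, or rules that use only gossip averages.
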